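\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\fs}{f_\rho^*}
\newcommand{\ts}{\tilde{s}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Large Dimensional Kernel Ridge Regression:\\ A Second Moment Proof of the Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

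\begin{document}
\maketitle

\begin{abstract}
Zhou, Li, Cheng and Lin recently determined the exact order of the generalization error of large dimensional kernel ridge regression (KRR) for bounded kernels, with no assumption on the eigenfunctions. Their proof uses Bernstein inequalities for operators, vectors and scalars, and for a source condition $s<1$ it also needs a truncation and an $L^q$-embedding theorem. In this paper, we derive their theorem from one \textit{second moment estimate} for noiseless ridge regression, applied once to the variance and once to the bias. The proof is self-contained, takes under two pages, and has no case distinction on $s$. It also gives more: $i)$ the \textit{exact constant} $1+o_{\PP}(1)$; $ii)$ every square integrable target, under only two of the original conditions; $iii)$ the rates for bounded \textit{product kernels} with $n\asymp d^\gamma$, for all $s,\gamma>0$ and without logarithmic factors.
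\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) serves as a tractable model of wide neural networks \citep{jacot2018}, and this has drawn attention to the regime where the sample size $n$ is a power $d^\gamma$ of the dimension. For inner product kernels on the sphere, \cite{ghorbani2021} found a polynomial approximation barrier in this regime. The rates obtained later by \cite{lu2023} and \cite{zhang2025} display \textit{periodic plateaus} and \textit{multiple descent}, and those of KRR \textit{saturate} as soon as the source condition exceeds $s=1$.

\cite{zhou2026} showed that these phenomena do not depend on spherical harmonics. Their main theorem (Theorem 3.4 there for $s\ge1$, and Theorem 3.5 for $0<s<1$) says that, for a bounded kernel and under several conditions on the regularization parameter $\lambda$, the generalization error has the exact order
\[
\sigma_\epsilon^2\cN_2(\lambda)/n+\cR_2(\lambda).
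\]
Both terms, defined in \eqref{eq:quantities}, are computed from the eigenvalues of the kernel and the coefficients of the target. Their proof first shows that the regularized empirical covariance operator is close to the population one in all directions at once. This costs an operator concentration inequality and leaves logarithms in the hypotheses. It is then natural to ask: \textit{is any uniform control of the empirical covariance needed?} We show that it is not. It suffices to compare the empirical and population ridge fits of one fixed function at the sample points, and this comparison only requires the variance of a sum of independent vectors.

\subsection{Contributions and Related Works}

\textbf{One estimate for both variance and bias}
Lemma \ref{lem:key} bounds the mean square difference of these two fits by $\kappa^2/(4n\lambda)$ times the squared norm of the population residual. Applied to the functions $k(x,\cdot)/\lambda$, it gives the variance term. Applied to the true function, with the test point added to the sample, it gives the bias term. We use no exponential inequality, no comparison of covariance operators, no sup-norm bound on the target or its fit, and no truncation or embedding theorem. The hypotheses that served these tools disappear with them (Remark \ref{rem:source}).

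\textbf{Relation to elementary analyses of ridge regression}
Adding the test point to the sample is the classical leave-one-out method of \cite{bousquet2002} and \cite{zhang2003}. \cite{sun2020} use it, with the same $(n+1)$-point fit as ours, to get capacity independent upper bounds that allow misspecified targets. The work closest in spirit is \cite{mourtada2022}, who avoid matrix concentration through exchangeability and operator convexity. They prove an upper bound for targets in the RKHS, with $\cN_1(\lambda)$ in place of $\cN_2(\lambda)$ and with the penalty of the population fit added to $\cR_2(\lambda)$. For product kernels both changes can lose powers of $d$, and saturation requires a lower bound as well. We apply the leave-one-out step to the \textit{distance from the population fit} rather than to the risk. That distance is of lower order, so the triangle inequality gives both bounds together.

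Three other ingredients have earlier sources. Subtracting the two normal equations to expose a centered sum is standard \citep{smale2007,caponnetto2007}. The expression of the variance as an integrated empirical norm is from \cite{li2023}, and \cite{zhou2026} pass through the same intermediate quantity as we do ($Q$ in Lemma \ref{lem:var}). A link between the variance of KRR and an auxiliary noiseless regression appears in \cite{tuo2024}. Our contribution is the reduction of the whole two-sided theorem to Lemma \ref{lem:key}.

\textbf{Notations}
Let $\rho$ be a distribution on $\cX\times\mathbb{R}$ with $\cX\subseteq\mathbb{R}^d$ and $\int y^2\dd\rho<\infty$. Let $\mu$ be its marginal on $\cX$, and write $L^2=L^2(\cX,\mu)$. The symbols $o,O,\Omega,\Theta,\lesssim,\asymp$ and their versions in probability have the usual meaning as $n\to\infty$. The dimension, the kernel, $\rho$ and the deterministic parameter $\lambda$ may all vary with $n$.

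\section{Preliminaries}

We observe i.i.d.\ pairs $(x_i,y_i)_{i=1}^n$ from $\rho$ and write $y=\fs(x)+\epsilon$, where $\fs(x)=\E[y\mid x]$. In particular $\fs\in L^2$.

\begin{assumption}\label{as:kernel}
The kernel $k$ is continuous, its RKHS $\cH$ is separable, and $k(x,x)\le\kappa^2$ on $\cX$ for an absolute constant $\kappa$.
\end{assumption}

The integral operator of $k$ on $L^2$ is then positive, with trace at most $\kappa^2$. Let $\{e_i\}$ be an orthonormal basis of $L^2$ made of its eigenfunctions, with eigenvalues $\lambda_i\ge0$, and expand $\fs=\sum_if_ie_i$. The interpolation space $[\cH]^s$ consists of the functions $f=\sum_{\lambda_i>0}a_ie_i$ for which $\|f\|_{[\cH]^s}^2=\sum_{\lambda_i>0}\lambda_i^{-s}a_i^2$ is finite.

For $\lambda>0$ and $\bX=(x_1,\dots,x_n)$, the KRR estimator and its conditional generalization error are
\[
\hat f_\lambda=\operatorname*{arg\,min}_{f\in\cH}\Big\{\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_\cH^2\Big\},
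\qquad
\cE(\lambda)=\E\big[\|\hat f_\lambda-\fs\|_{L^2}^2\,\big|\,\bX\big].
\]

\section{Main Results}

The result is expressed through the following deterministic quantities.

\begin{definition}
For $\lambda>0$ and $j=1,2$, let
\begin{equation}\label{eq:quantities}
\cN_j(\lambda)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\lambda}\Big)^j,\qquad
\cR_2(\lambda)=\sum_i\Big(\frac{\lambda f_i}{\lambda_i+\lambda}\Big)^2,\qquad
\delta=\frac{\kappa^2}{n\lambda}.
\end{equation}
\end{definition}

We state the noise assumption of \cite{zhou2026} in the conditional form used in their bias-variance decomposition.

\begin{assumption}\label{as:noise}
The noise satisfies $\E[\epsilon^2\mid x]=\sigma_\epsilon^2<\infty$ for $\mu$-almost every $x$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:kernel} and \ref{as:noise} hold, and put $\cD(\lambda)=\sigma_\epsilon^2\cN_2(\lambda)/n+\cR_2(\lambda)$. Whenever $\delta\le1$,
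\begin{equation}\label{eq:finite}
\E\Big(\sqrt{\cE(\lambda)}-\sqrt{\cD(\lambda)}\Big)^2\le4\delta\Big(\cD(\lambda)+\frac{\sigma_\epsilon^2}{n}\Big).
\end{equation}
Consequently, if $\lambda=\lambda(d,n)$ satisfies
\begin{equation}\label{eq:conditions}
\frac1{n\lambda}=o(1);\qquad \cN_2(\lambda)=\Omega(1),
\end{equation}
then
\begin{equation}\label{eq:main}
\E\big[\|\hat f_\lambda-\fs\|_{L^2}^2\,\big|\,\bX\big]
=(1+o_\PP(1))\Big(\frac{\sigma_\epsilon^2\cN_2(\lambda)}{n}+\cR_2(\lambda)\Big).
\end{equation}
\end{theorem}

The complete proof is Appendix \ref{app:main}.

\begin{remark}[The theorem of Zhou et al.]\label{rem:source}
Theorems 3.4 and 3.5 of \cite{zhou2026} both have \eqref{eq:conditions} among their hypotheses, and both conclude that $\cE(\lambda)=\Theta_\PP(\cD(\lambda))$. Hence both are contained in Theorem \ref{thm:main}. Their other hypotheses are not needed. These are the source condition, $\lambda\to0$, the two conditions
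\[
\cN_1(\lambda)\ln n=o(n),\qquad \frac{\ln n}{n\lambda^2}=o(\cN_2(\lambda)),
\]
the bounds on the top eigenvalue when $s\ge1$, and a condition involving the sup-norm of the population fit when $s<1$.
\end{remark}

\begin{remark}[Neither condition in \eqref{eq:conditions} can be dropped]
Take $\cX=\{0,1\}$, $k(x,x')=xx'$, $\mu(\{1\})=1/n$, $\fs=0$ and $\sigma_\epsilon=1$. With probability tending to $1/e$ all the $x_i$ vanish, and then $\cE(\lambda)=0<\cD(\lambda)$. So even $\cE(\lambda)=\Theta_\PP(\cD(\lambda))$ fails. Yet $\lambda=n^{-1/2}$ satisfies the first condition, and $\lambda=1/n$ satisfies the second.
\end{remark}

\begin{remark}[Other sharp analyses]
\cite{hsu2014} proved an upper bound with the same two leading terms, using matrix concentration, sub-Gaussian noise and a bounded approximation error. \cite{li2024} characterized the error curves of analytic spectral algorithms under power-law decay. The results of \cite{cheng2022}, \cite{misiakiewicz2024} and \cite{lu2026} also reach $\lambda\lesssim1/n$, under further assumptions on the features or eigenfunctions. Theorem \ref{thm:main} does not address that range, and \eqref{eq:finite} gives polynomial rather than exponential tail bounds.
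\end{remark}

\section{Applications to Large Dimensional Product KRR}

We now recover the rates that \cite{zhou2026} deduce from their main theorem. In this section $n\asymp d^\gamma$, the numbers $\gamma,s,\sigma_\epsilon>0$ are fixed, and Assumptions \ref{as:kernel} and \ref{as:noise} remain in force.

\begin{assumption}[Product kernel]\label{as:product}
The space $(\cX,\mu)$ is a product of $d$ probability spaces, and $k$ is a product of $d$ kernels, one on each factor. The $j$-th eigenvalue of the $i$-th kernel lies in $[c_ir_i^j,C_ir_i^j]$ for $j=0,1,\dots$. Here $c/d\le r_i\le C/d$ and $c'\le\prod_ic_i\le\prod_iC_i\le C'$, with positive absolute constants $c,C,c',C'$.
\end{assumption}

This is Assumption 4.1 of \cite{zhou2026}, with the misprinted exponent $-j$ read as $j$. Their leading example is the Gaussian kernel under a Gaussian measure. Boundedness is a separate requirement, here as in their main theorem, so we make no claim about kernels with an unbounded diagonal such as the Mehler kernel.

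The eigenpairs $(\lambda_\alpha,e_\alpha)$ of $k$ are products of those of the factors. We index them, and the coefficients $f_\alpha$ of $\fs$, by $\alpha\in\{0,1,\dots\}^d$, and we call $|\alpha|=\sum_i\alpha_i$ the level of $\alpha$. The next assumption combines Assumptions 3.3 and 4.5 of \cite{zhou2026}.

\begin{assumption}[Source condition]\label{as:source}
Let $q=\lfloor\gamma\rfloor+1$. For positive absolute constants $R_1$ and $c_0$, we have $\|\fs\|_{[\cH]^s}\le R_1$ and $\sum_{|\alpha|=i}\lambda_\alpha^{-s}f_\alpha^2\ge c_0$ for $0\le i\le q$.
\end{assumption}

\begin{theorem}[Exact rates for all $s>0$]\label{thm:rates}
Let Assumptions \ref{as:product} and \ref{as:source} hold, and let $\ts=\min\{s,2\}$. Write $\gamma=p(1+\ts)+\theta$ with an integer $p\ge0$ and $0<\theta\le1+\ts$. Put
\[
\zeta=\min\Big\{\theta,\frac{1+\theta}2,\ts\Big\},\qquad v_*=\frac12\min\{\theta,1+\theta-\zeta\}.
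\]
For $\lambda=d^{-p-v}$ with any $v\in[\zeta/2,v_*]$, we have
\[
\cE(\lambda)=\Theta_\PP\big(d^{-p\ts-\zeta}\big)
=\Theta_\PP\Big(d^{-\gamma+p}+d^{-\frac{\gamma-p+p\ts+1}2}+d^{-(p+1)\ts}\Big).
\]
If $s\ge1$, then $\cE(\lambda)=\Omega_\PP(d^{-p\ts-\zeta})$ for every choice of $\lambda=\lambda(d)>0$.
\end{theorem}

\begin{remark}
These are the rates in Theorems 4.8 and 4.10 of \cite{zhou2026}, without their restriction $\gamma>3s/(2s+2)$ for $s\le1/2$. Our range of $\lambda$ contains all their choices except $d^{-\gamma/2}\ln d$, which they use when $\gamma\le\min\{s,1\}$. For that choice, \eqref{eq:main} and \eqref{eq:orders} below give their rate $n^{-1}\ln^2n$, while $\lambda=d^{-\gamma/2}$ gives $n^{-1}$.
\end{remark}

For comparison we record the minimax lower bound, whose proof is independent of Theorem \ref{thm:main}. It is the bound in Theorem 4.13 of \cite{zhou2026}, without the arbitrarily small loss in the exponent. On the sphere even the sharp constant is known \citep{lu2024}.

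\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let Assumption \ref{as:product} hold. Let $\mathcal P$ be the set of distributions with marginal $\mu$ that satisfy Assumptions \ref{as:noise} and \ref{as:source}, where $R_1^2>(q+1)c_0$. If $p(1+s)<\gamma\le(p+1)(1+s)$ for an integer $p\ge0$, then
\[
\inf_{\hat f}\sup_{\rho\in\mathcal P}\E\|\hat f-\fs\|_{L^2}^2\gtrsim d^{-\gamma+p}+d^{-(p+1)s}.
\]
\end{theorem}

Some condition on $R_1$ is needed here, since $\mathcal P$ is empty when $R_1^2<(q+1)c_0$.

\textbf{Minimax optimality and saturation effect}
For $s\le1$ we have $\zeta=\min\{\theta,s\}$, so the rates in the two theorems agree for every $\gamma>0$. For $1<s\le2$ and $1<\theta<2s-1$, the best rate of KRR is slower than the minimax lower bound by a power of $d$. Beyond $s=2$ the rate of KRR no longer depends on $s$.

\textbf{Periodic plateau and multiple descent}
When $s<2$, the exponent $p\ts+\zeta$ is constant on the last part of each period of $\gamma$, where $\zeta=\ts$. The exponent with respect to $n$ is $(p\ts+\zeta)/\gamma$, which rises and then falls in each period with $p\ge1$.

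\section{Conclusion}

For a bounded kernel, the population bias and variance describe the error of KRR up to a factor $1+o_\PP(1)$ once $n\lambda\to\infty$ and $\cN_2(\lambda)$ stays away from zero. Second moments suffice to prove this, and the smoothness of the target matters only when $\cR_2(\lambda)$ is evaluated. The argument relies on the normal equations of ridge regression. We do not know whether an equally short one exists for other spectral algorithms, such as gradient flow.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We fix $n$ and $\lambda$, and drop the argument $\lambda$ from $\cN_2,\cR_2,\cE,\cD$. Let $x_{n+1}\sim\mu$ be independent of the sample, and write $\|h\|_m^2=\frac1m\sum_{i=1}^mh(x_i)^2$. Let $k_x=k(x,\cdot)$, so that $h(x)=\langle h,k_x\rangle_\cH$ for $h\in\cH$ and $\|k_x\|_\cH\le\kappa$. The inclusion $S:\cH\to L^2$ has adjoint $S^*g=\int g(x)k_x\dd\mu(x)$, and $SS^*$ is the integral operator of $k$. The population and empirical covariance operators on $\cH$ are the positive operators $T=S^*S$ and $T_{\bX}h=\frac1n\sum_{i=1}^nh(x_i)k_{x_i}$.

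For a square integrable function $g$ and $m\in\{n,n+1\}$, define the noiseless ridge fits
\[
Pg=(T+\lambda)^{-1}S^*g,\qquad
P_mg=\operatorname*{arg\,min}_{h\in\cH}\Big\{\sum_{i=1}^m(g-h)(x_i)^2+n\lambda\|h\|_\cH^2\Big\}.
\]
The penalty is $n\lambda$ for both values of $m$. The fits satisfy the normal equations
\begin{equation}\label{eq:normal}
\lambda Pg=S^*(g-Pg),\qquad n\lambda P_mg=\sum_{i=1}^m(g-P_mg)(x_i)\,k_{x_i}.
\end{equation}
As an operator on $L^2$, $P$ equals $(SS^*+\lambda)^{-1}SS^*$, so $\|\fs-P\fs\|_{L^2}^2=\cR_2$.

Let $w_x=(T+\lambda)^{-1}k_x$ and $\hat w_x=(T_{\bX}+\lambda)^{-1}k_x$. By self-adjointness, $w_x(z)$ and $\hat w_x(z)$ are symmetric in $(x,z)$. The normal equation of KRR gives $\hat f_\lambda=\frac1n\sum_iy_i\hat w_{x_i}$, that is, $\hat f_\lambda(x)=P_n\fs(x)+\frac1n\sum_i\epsilon_i\hat w_x(x_i)$. Given $\bX$, the $\epsilon_i$ are independent and centered with variance $\sigma_\epsilon^2$. This yields the usual decomposition
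\begin{equation}\label{eq:decomposition}
\cE=\frac{\sigma_\epsilon^2}{n}V+B,\qquad
V=\int\|\hat w_x\|_n^2\dd\mu(x),\qquad B=\|\fs-P_n\fs\|_{L^2}^2 .
\end{equation}
We control both terms with the following estimate.

\begin{lemma}\label{lem:key}
For every square integrable $g$ and $m\in\{n,n+1\}$,
\[
\E\|P_mg-Pg\|_m^2\le\frac\delta4\,\|g-Pg\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
Put $r=g-Pg$ and $h=P_mg-Pg$. Subtracting $n$ times the first equation in \eqref{eq:normal} from the second gives
\[
\sum_{i=1}^mh(x_i)k_{x_i}+n\lambda h=\xi,\qquad\text{where}\quad \xi=\sum_{i=1}^mr(x_i)k_{x_i}-nS^*r .
\]
Taking the inner product with $h$ and completing the square, we get
\[
m\|h\|_m^2=\langle\xi,h\rangle_\cH-n\lambda\|h\|_\cH^2\le\frac{\|\xi\|_\cH^2}{4n\lambda}.
\]
The vectors $r(x_i)k_{x_i}$ are i.i.d.\ with mean $S^*r$, and $(m-n)^2\le m$. Therefore
\[
\E\|\xi\|_\cH^2=m\big(\E\|r(x_1)k_{x_1}\|_\cH^2-\|S^*r\|_\cH^2\big)+(m-n)^2\|S^*r\|_\cH^2\le m\kappa^2\|r\|_{L^2}^2.\qedhere
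\]
\end{proof}

\subsubsection{Variance Term}

\begin{lemma}\label{lem:var}
We have $\E(\sqrt V-\sqrt{\cN_2})^2\le\frac\delta2(\cN_2+1)$.
\end{lemma}

\begin{proof}
Let $u(x)=\|w_x\|_{L^2}^2=\langle T(T+\lambda)^{-2}k_x,k_x\rangle_\cH$. Since $t/(t+\lambda)^2\le1/(4\lambda)$ for $t\ge0$, and since $T=\int k_x\otimes k_x\dd\mu(x)$ has the same nonzero eigenvalues as $SS^*$,
\[
0\le u\le\frac{\kappa^2}{4\lambda},\qquad \int u\dd\mu=\operatorname{tr}\big(T^2(T+\lambda)^{-2}\big)=\cN_2 .
\]
By the symmetry of $w$, the quantity $Q=\int\|w_x\|_n^2\dd\mu(x)$ equals $\frac1n\sum_iu(x_i)$. It thus has mean $\cN_2$ and variance at most $\frac1n\int u^2\dd\mu\le\delta\cN_2/4$. Hence
\[
\E(\sqrt Q-\sqrt{\cN_2})^2\le\frac{\E(Q-\cN_2)^2}{\cN_2}\le\frac\delta4
\]
(if $\cN_2=0$, the left side is zero).

For $g=k_x/\lambda\in\cH$ we have $Pg=(T+\lambda)^{-1}Tg$ and $P_ng=(T_{\bX}+\lambda)^{-1}T_{\bX}g$. The two residuals are therefore $g-Pg=w_x$ and $g-P_ng=\hat w_x$. By the triangle inequality and Lemma \ref{lem:key} with $m=n$,
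\[
\E(\sqrt V-\sqrt Q)^2\le\int\E\|\hat w_x-w_x\|_n^2\dd\mu(x)\le\frac\delta4\int u\dd\mu=\frac\delta4\,\cN_2 .
\]
The last two displays and $(a+b)^2\le2a^2+2b^2$ give the claim.
\end{proof}

\subsubsection{Bias Term}

\begin{lemma}\label{lem:bias}
If $\delta\le1$, then $\E(\sqrt B-\sqrt{\cR_2})^2\le\E\|P_n\fs-P\fs\|_{L^2}^2\le4\delta\cR_2$.
\end{lemma}

\begin{proof}
The first inequality is the triangle inequality. For the second, write $f=\fs$ and $z=x_{n+1}$. Subtracting the normal equation \eqref{eq:normal} for $m=n$ from the one for $m=n+1$ gives
\[
n(T_{\bX}+\lambda)(P_{n+1}f-P_nf)=(f-P_{n+1}f)(z)\,k_z .
\]
Since $0\le\langle(T_{\bX}+\lambda)^{-1}k_z,k_z\rangle_\cH\le\kappa^2/\lambda$, it follows that $|P_{n+1}f-P_nf|(z)\le\delta\,|f-P_{n+1}f|(z)$. Hence
\[
|P_nf-Pf|(z)\le(1+\delta)\,|P_{n+1}f-Pf|(z)+\delta\,|f-Pf|(z).
\]
The left side has second moment $\E\|P_nf-Pf\|_{L^2}^2$, because $z$ is independent of $\bX$. On the right, $\E(f-Pf)(z)^2=\cR_2$. Finally, $P_{n+1}f$ depends symmetrically on the i.i.d.\ points $x_1,\dots,x_{n+1}$, so Lemma \ref{lem:key} with $m=n+1$ gives
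\[
\E(P_{n+1}f-Pf)(z)^2=\E\|P_{n+1}f-Pf\|_{n+1}^2\le\frac\delta4\,\cR_2 .
\]
By Minkowski's inequality, $\E\|P_nf-Pf\|_{L^2}^2\le\big(\frac{1+\delta}2\sqrt\delta+\delta\big)^2\cR_2\le4\delta\cR_2$.
\end{proof}

\subsubsection{Final Proof of Theorem \ref{thm:main}}

By \eqref{eq:decomposition} and the triangle inequality in $\mathbb{R}^2$,
\[
(\sqrt\cE-\sqrt\cD)^2\le\frac{\sigma_\epsilon^2}n(\sqrt V-\sqrt{\cN_2})^2+(\sqrt B-\sqrt{\cR_2})^2 .
\]
Lemmas \ref{lem:var} and \ref{lem:bias} now give \eqref{eq:finite}. Under \eqref{eq:conditions} we have $\delta\to0$ and $\sigma_\epsilon^2/n=O(\cD)$, so the right side of \eqref{eq:finite} is $o(1)\cdot\cD$. Markov's inequality gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:rates}}

\noindent\textbf{Step 1. Orders of $\cN_2$ and $\cR_2$.}
This computation follows \cite{zhou2026}. Assumption \ref{as:product} gives $c'(c/d)^{|\alpha|}\le\lambda_\alpha\le C'(C/d)^{|\alpha|}$. For fixed $i$, level $i$ therefore consists of $\binom{d+i-1}{i}\asymp d^i$ eigenvalues of order $d^{-i}$, and the eigenvalues of all higher levels are uniformly $O(d^{-i-1})$.

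Let $\lambda=d^{-p-v}$ with $v\in[0,1]$. Then $\lambda_\alpha+\lambda\asymp\lambda_\alpha$ for $|\alpha|\le p$, and $\lambda_\alpha+\lambda\asymp\lambda$ for $|\alpha|>p$. Using $\sum_\alpha\lambda_\alpha\le\kappa^2$, Assumption \ref{as:source} and $p+1\le q$, we obtain
\begin{align*}
\cN_2(\lambda)&\asymp d^p+\lambda^{-2}\sum_{|\alpha|>p}\lambda_\alpha^2\asymp d^p+\lambda^{-2}d^{-p-1},\\
\cR_2(\lambda)&\asymp\lambda^2\sum_{i=0}^pd^{(2-s)i}+d^{-(p+1)s}\asymp\lambda^2d^{(2-\ts)p}+d^{-(p+1)\ts}.
\end{align*}
For $s>2$, the last step uses $d^{-2(p+1)}\le\lambda^2$. Thus, uniformly in $v\in[0,1]$,
\begin{equation}\label{eq:orders}
\frac{\cN_2(\lambda)}n\asymp d^{-p\ts-a(v)},\qquad \cR_2(\lambda)\asymp d^{-p\ts-b(v)},
\end{equation}
where $a(v)=\min\{\theta,1+\theta-2v\}$ and $b(v)=\min\{2v,\ts\}$.

\medskip\noindent\textbf{Step 2. The rate.}
We have $\zeta/2\le v_*$ by the definition of $\zeta$. Also $\theta\le1+\ts\le3$ implies $\zeta\ge\theta-1$, so $v_*\le1$. The inequality $\min\{a(v),b(v)\}\le\zeta$ always holds, with equality when $\zeta\le2v\le1+\theta-\zeta$, and in particular on $[\zeta/2,v_*]$. On this interval $n\lambda\gtrsim d^{\theta/2}$ and $\cN_2(\lambda)\gtrsim1$. Theorem \ref{thm:main} and \eqref{eq:orders} give the stated rate.

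\medskip\noindent\textbf{Step 3. Optimality for $s\ge1$.}
If $\theta\le1$, then $2v_*=\zeta=\theta$. If $\theta>1$, then $\zeta=\min\{(1+\theta)/2,\ts\}\ge1$ and $2v_*=1+\theta-\zeta$. In both cases $a(v_*)=b(v_*)=\zeta$. Let $\lambda_*=d^{-p-v_*}$.

The vector $(\hat w_x(x_i))_{i\le n}$ equals $(K/n+\lambda)^{-1}(k(x,x_i))_{i\le n}$, where $K$ is the kernel matrix. So $V=V(\lambda)$ is non-increasing in $\lambda$. For $\lambda\le\lambda_*$, Lemma \ref{lem:var} gives
\[
\cE(\lambda)\ge\sigma_\epsilon^2V(\lambda_*)/n=(1+o_\PP(1))\,\sigma_\epsilon^2\cN_2(\lambda_*)/n .
\]
For $\lambda\ge\lambda_*$, Lemma \ref{lem:bias} gives $\cE(\lambda)\ge B=(1+o_\PP(1))\cR_2(\lambda)$, and $\cR_2(\lambda)\ge\cR_2(\lambda_*)$. By \eqref{eq:orders}, both $\cN_2(\lambda_*)/n$ and $\cR_2(\lambda_*)$ have order $d^{-p\ts-\zeta}$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

We use Assouad's hypercube argument \citep[see][Chapter 2]{tsybakov2009} with $N(0,\sigma_\epsilon^2)$ noise. Choose one index $\beta_j$ in each level $j\le q$, and let $f^0=\sum_{j=0}^q(c_0\lambda_{\beta_j}^s)^{1/2}e_{\beta_j}$. Then $\|f^0\|_{[\cH]^s}^2=(q+1)c_0<R_1^2$. Fix $i\in\{p,p+1\}$ and a constant $\eta>0$, and set
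\[
f^\omega=f^0+\tau\sum_{|\alpha|=i}\omega_\alpha e_\alpha,\qquad \omega_\alpha\in\{0,1\},\qquad
\tau^2=\eta\min\{d^{-\gamma},d^{-i(1+s)}\}.
\]
The perturbation only increases nonnegative coefficients, and its squared $[\cH]^s$ norm is $O(\tau^2d^{i(1+s)})=O(\eta)$. So, for small enough $\eta$, every $f^\omega$ satisfies Assumption \ref{as:source}, and $n\tau^2\le\sigma_\epsilon^2$.

Suppose that $\omega$ and $\omega'$ differ only at $\alpha$. The two laws of the sample have Kullback--Leibler divergence $n\tau^2/(2\sigma_\epsilon^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $t^2+(t-\tau)^2\ge\tau^2/2$ for all $t$, the two mean squared errors of any estimator of the coefficient of $e_\alpha$ add up to at least $\tau^2/4$. Averaging over $\omega$ and summing over $\alpha$, we find that every $\hat f$ satisfies
\[
\max_\omega\E\|\hat f-f^\omega\|_{L^2}^2\ge\binom{d+i-1}{i}\frac{\tau^2}8\gtrsim\min\{d^{i-\gamma},d^{-is}\}.
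\]
The right side equals $d^{p-\gamma}$ for $i=p$, and $d^{-(p+1)s}$ for $i=p+1$. \qed

\end{document}
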